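\documentclass{article}
\usepackage{amssymb}
\usepackage{amsfonts}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Convergence curves of Gaussian methods with a fixed substitution for the operator square root}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The inverse square root of an operator with numerical range in the sector $|\arg(\lambda-1)|\leq\beta\pi$, $0\leq\beta<1/2$, can be computed by a change of variable followed by the $n$-point Gauss-Legendre rule. We determine, up to powers of $n$, which worst-case error bounds are attainable when the change of variable is arbitrary but independent of $n$. They are the bounds $e^{-W(n)}$ with $W$ concave and nondecreasing, $W(0)=0$, and $\int_0^\infty W'(\xi)^2d\xi\leq2\pi^2(1-\beta)$. In particular, for a nonnegative nondecreasing sequence $\omega_n$, the error can be made at most $e^{-\omega_n}$ for all large $n$ if and only if $\sum(\omega_n/n)^2<\infty$. With a Gauss-Jacobi rule the results extend to every power $-\alpha$, $0<\alpha<1$. For bounded operators we obtain an integral constraint on the geometric rates of convergence.
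\end{abstract}

\section{Introduction}

Let $\mathcal{H}$ be a Hilbert space, and let $\mathcal{L}$ be a regularly accretive operator in $\mathcal{H}$ whose numerical range lies in
\begin{equation*}
\Sigma_\beta=\left\{1+\rho e^{i\theta\pi}:\rho\geq0,\ |\theta|\leq\beta\right\},\qquad 0\leq\beta<\tfrac12 .
\end{equation*}
For $0<\alpha<1$, a quadrature rule for the integral
\begin{equation}\label{integral}
\lambda^{-\alpha}=\frac{2\sin(\alpha\pi)}{\pi}\int_0^\infty\frac{x^{1-2\alpha}}{x^2+\lambda}\,dx
\end{equation}
with $n$ nodes produces a rational function $\mathcal{R}_n$, and applying $\mathcal{R}_n(\mathcal{L})$ to a vector costs $n$ shifted solves. Put
\begin{equation*}
E_n=\sup_{\lambda\in\Sigma_\beta}\left|\lambda^{-\alpha}-\mathcal{R}_n(\lambda)\right| .
\end{equation*}
By \cite{CD} we have $\|\mathcal{L}^{-\alpha}-\mathcal{R}_n(\mathcal{L})\|\leq KE_n$ with an absolute constant $K$, while a normal operator with spectrum $\Sigma_\beta$ gives the error $E_n$. Thus $E_n$ is the worst-case operator error up to the factor $K$.

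A Gaussian rule on $[-1,1]$ can be used in (\ref{integral}) only after a change of variable, and the outcome depends strongly on this choice. For $\alpha=1/2$ and $\beta=0$, the Gauss-Jacobi method of Aceto and Novati \cite{AN} has an error of order $n^{-2}\ln n$. With other substitutions and the Gauss-Legendre rule, Denich and Novati \cite{DN} arrive at the estimate $n^{-4}(\ln n)^2$ on $\Sigma_\beta$. In both methods the substitution is fixed, apart from a scale parameter $\tau$ that is tuned to $n$. In this work we ask how far such improvements can go: \emph{which convergence curves $n\mapsto E_n$ can be obtained from a fixed substitution?}

Faster methods of other kinds are known. For $\beta=0$, the Gauss-Laguerre rule gives the rate $\exp(-cn^{1/3})$ \cite{ANL}. The trapezoidal rule on the real line, with a step depending on $n$, gives $\exp(-\pi\sqrt{2\alpha(1-\alpha)n})$ after an exponential transform \cite{BP,ANT}, and the estimate $\exp(-c\sqrt{n/\ln n})$ after a double exponential one \cite{ANT}. Stahl \cite{Stahl} proved that the best rational approximation has an error of exact order $\exp(-2\pi\sqrt{\alpha n})$. For $z^\alpha$ on a sector of semiangle $\beta\pi$, the order $\exp(-A\sqrt n)$, where
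\begin{equation}\label{A}
A=2\pi\sqrt{\alpha(1-\beta)},
\end{equation}
is reached by means of the tapered pole distributions of \cite{TNW,HHT23}, as proved in \cite{XXYZ}. These results optimize one value of $n$ at a time. The closest precedent for our question that we know concerns the IMT rules for endpoint singularities. There, iterating a fixed transformation gives a hierarchy of rates \cite{MI}, each of which falls short of the double exponential formula (see \cite{Ooura}). That hierarchy consists of particular examples, and we are not aware of a result covering all transformations in either setting.

Our answer is expressed through the set $\mathcal{W}$ of the continuous, concave, nondecreasing functions $W$ on $[0,\infty)$ such that
\begin{equation}\label{energy}
W(0)=0,\qquad\int_0^\infty W'(\xi)^2\,d\xi\leq A^2 .
\end{equation}
We use the Gaussian rule for the weight $(1+t)^{1-2\alpha}$, which is the Gauss-Legendre rule when $\alpha=1/2$. We show that for every substitution there is $W\in\mathcal{W}$ such that, however $\tau$ is tuned,
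\begin{equation*}
E_n\geq c\,n^{-\alpha/2}e^{-W(n)},\qquad n\geq1 .
\end{equation*}
Conversely, for every $W\in\mathcal{W}$ we construct an analytic substitution for which, with no tuning,
\begin{equation*}
\min\{1,E_n\}\leq C\,n^{9}e^{-W(n)},\qquad n\geq1 .
\end{equation*}
The constants depend only on $\alpha$ and $\beta$. The lower bound also allows arbitrary nonnegative weights and, with a different constant, a fixed splitting of the integral as in \cite{DN}.

By the Cauchy-Schwarz inequality, (\ref{energy}) implies $W(n)\leq A\sqrt n$, which is the exponent known for a single $n$. Condition (\ref{energy}) says more: all the values of $n$ draw on one finite budget. It follows that no fixed substitution converges root-exponentially, even along a subsequence, and that the rate $\exp(-\sqrt n/(\ln n)^{\nu})$ is attainable exactly for $\nu>1/2$. It also follows that a substitution which has the optimal exponent with $N$ nodes gains nothing, to leading order, from $2N$ nodes.

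Section \ref{Sec2} describes the class of methods. In Section \ref{Sec3} we show that an accurate approximation needs a certain density of poles at each scale, and we put (\ref{energy}) in dual form. Section \ref{Sec4} contains the two main theorems and their consequences. Bounded operators are the subject of Section \ref{Sec5}.

\section{The Gaussian approach with a general substitution}\label{Sec2}

Throughout the paper we write
\begin{equation*}
\gamma=1-2\alpha,\qquad d=\pi(1-\beta),\qquad\kappa=2\pi d,
\end{equation*}
so that $A^2=2\alpha\kappa$. Unless otherwise stated, $c$ and $C$ are positive constants depending only on $\alpha$ and $\beta$, and they may change from line to line.

By a \emph{substitution} we mean an increasing $C^1$ bijection $\varphi\colon(-1,1)\to(0,\infty)$. Setting $x=\varphi(t)$ in (\ref{integral}) gives
\begin{equation}\label{h}
\lambda^{-\alpha}=\int_{-1}^1(1+t)^\gamma h_\lambda(t)\,dt,\qquad
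h_\lambda(t)=\frac{2\sin(\alpha\pi)}{\pi}\left(\frac{\varphi(t)}{1+t}\right)^{\gamma}\frac{\varphi'(t)}{\varphi(t)^2+\lambda}.
\end{equation}
If $t_j$ and $w_j$ are the nodes and weights of the $n$-point Gaussian rule for $(1+t)^\gamma$, the resulting approximation is
\begin{equation}\label{method}
\mathcal{R}_n^\varphi(\lambda)=\sum_{j=1}^nw_jh_\lambda(t_j).
\end{equation}
We denote its error on $\Sigma_\beta$ by $E_n(\varphi)$. Tuning means replacing $\varphi$ by $\sqrt{\tau_n}\,\varphi$, which moves the poles to $-\tau_n\varphi(t_j)^2$.

The lower bounds use only the following property. We call a sequence
\begin{equation}\label{scheme}
\mathcal{R}_n(\lambda)=\sum_j\frac{c_{j,n}}{\lambda+\tau_ne^{s_{j,n}}},\qquad c_{j,n}\geq0,\quad\tau_n>0,\quad s_{j,n}\in\mathbb{R},
\end{equation}
with at most $n$ terms in $\mathcal{R}_n$, an \emph{equidistributed scheme} if there are a probability measure $\mu$ on $\mathbb{R}$ and a constant $\Delta\geq0$ such that
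\begin{equation}\label{discrepancy}
\#\{j:s_{j,n}\in J\}\leq n\mu(J)+\Delta
\end{equation}
for every $n$ and every compact interval $J$.

For any Jacobi weight, the ordered Gaussian nodes $t_j=\cos\theta_j$ satisfy $\theta_j=(j\pi+\mathcal{O}(1))/n$ uniformly in $j$ and $n$ \cite[Th.~8.9.1]{Szego}. Hence (\ref{method}), with any tuning, is an equidistributed scheme. Its measure $\mu$ is the image of $d\theta/\pi$ on $(0,\pi)$ under $\theta\mapsto2\ln\varphi(\cos\theta)$. Since $\varphi$ is monotone, $\Delta$ depends only on $\alpha$. If the integral is split into a fixed number of parts, each with a monotone substitution and a fixed fraction of the nodes, then (\ref{discrepancy}) holds with a convex combination of such measures. In particular, the methods of \cite{AN} and \cite{DN} are equidistributed schemes.

\section{General error analysis}\label{Sec3}

\subsection{The density of the poles}

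Let $\Gamma=\{1+\rho e^{i\beta\pi}:\rho\geq0\}$ be the upper side of the sector. For $0<\rho\leq\infty$ define
\begin{equation*}
q_\rho(s)=\frac{1}{1+e^{-s}}\left[1+\left(\frac{1+e^s}{\rho}\right)^{\pi/d}\right]^{-1},\qquad s\in\mathbb{R},
\end{equation*}
where the bracket equals $1$ for $\rho=\infty$. The next result shows that, for nonnegative weights, at least the linearly tapered density of poles described in \cite{TNW} is necessary. For $\alpha=1/2$ the auxiliary function $B$ in the proof goes back to Newman \cite{Newman}.

\begin{proposition}\label{poles}
Let $\mathcal{R}(\lambda)=\sum_jc_j/(\lambda+\varsigma_j)$ be a finite sum with $c_j\geq0$ and $\varsigma_j>0$. Let $\omega>0$ and $0<\rho\leq\infty$, and assume that
\begin{equation*}
|\lambda^{-\alpha}-\mathcal{R}(\lambda)|\leq\sin(\alpha\pi)\,e^{-\omega},\qquad\lambda\in\Gamma,\quad|\lambda-1|\leq\rho .
\end{equation*}
Then, for every compact interval $J$, the number $\mathcal{N}(J)$ of poles $-\varsigma$ of $\mathcal{R}$ with $\ln\varsigma\in J$ satisfies
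\begin{equation}\label{count}
\kappa\left(\mathcal{N}(J)+1\right)\geq\int_J\left[\omega\,q_\rho(s)-\alpha\ln(1+e^s)\right]ds .
\end{equation}
\end{proposition}

\begin{proof}
In the closed upper half-plane without the origin, set
\begin{equation*}
Z(\lambda)=\lambda^\alpha\mathcal{R}(\lambda),\qquad B(\lambda)=\frac{1-Z(\lambda)}{e^{2\pi i\alpha}-Z(\lambda)} .
\end{equation*}
If $\arg\lambda=\theta\in[0,\pi]$, the argument of $\lambda^\alpha/(\lambda+\varsigma_j)$ lies in $[(\alpha-1)\theta,\alpha\theta]$. Hence $Z$ takes its values in the half-plane $\Im(e^{-i\pi\alpha}Z)\leq0$. This half-plane contains $1$. The mirror image of $1$ in its boundary is $e^{2\pi i\alpha}$, which is at distance $\sin(\alpha\pi)$ from it. Therefore $B$ is analytic for $\Im\lambda>0$, $|B|\leq1$, and
\begin{equation}\label{Bsmall}
|B(\lambda)|\leq e^{-\omega}|\lambda|^\alpha,\qquad\lambda\in\Gamma,\quad|\lambda-1|\leq\rho .
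\end{equation}
On the negative axis $e^{-i\pi\alpha}Z$ is real. Thus $B$ continues analytically across this axis, has modulus one on it, and equals $1$ exactly at the poles of $\mathcal{R}$.

We compare $\ln|B|$ with two harmonic functions in the wedge $D=\{\beta\pi<\arg(\lambda-1)<\pi\}$. The first is
\begin{equation*}
v(\lambda)=\frac1\pi\arg\left[1+\left(\frac{\rho}{1-\lambda}\right)^{\pi/d}\right],
\end{equation*}
to be read as $(\pi-\arg(\lambda-1))/d$ if $\rho=\infty$. It takes values in $[0,1]$. Its boundary values are $1$ on the part of $\Gamma$ where $0<|\lambda-1|<\rho$, and $0$ both on the part where $|\lambda-1|>\rho$ and on $(-\infty,1)$. The second is
\begin{equation*}
H(\lambda)=\int_1^\infty\Im\left(\frac1{t-\lambda}\right)\ln t\,dt\geq0,
\end{equation*}
which vanishes on $(-\infty,1)$. The same integral taken over $(0,\infty)$ is smaller, and by the symmetry $t\mapsto|\lambda|^2/t$ it equals $(\pi-\arg\lambda)\ln|\lambda|$. On $\Gamma$ we have $|\lambda|\geq1$ and $\arg\lambda\leq\beta\pi$, so that $H(\lambda)\geq d\ln|\lambda|$ there (as a boundary value if $\beta=0$).

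The function
\begin{equation*}
u=\ln|B|+\omega v-\frac\alpha dH
\end{equation*}
is subharmonic and bounded above in $D$. By (\ref{Bsmall}) and $|B|\leq1$, its upper limit is nonpositive at all but finitely many boundary points. The extended maximum principle \cite[Th.~3.6.9]{Ransford} gives $u\leq0$ in $D$. Since $u=0$ on the negative axis, $\partial u\leq0$ there, where $\partial$ denotes differentiation with respect to $\Im\lambda$. At $\lambda=-\varsigma=-e^s$ we compute
\begin{equation*}
\partial v=\frac{q_\rho(s)}{d\,\varsigma},\qquad\partial H=\int_1^\infty\frac{\ln t}{(t+\varsigma)^2}\,dt=\frac{\ln(1+\varsigma)}{\varsigma}.
\end{equation*}
By the Cauchy-Riemann equations, the derivative of $\arg B$ along the real axis is therefore
\begin{equation*}
-\partial\ln|B|\geq\frac{1}{d\,\varsigma}\left[\omega\,q_\rho(s)-\alpha\ln(1+e^s)\right].
\end{equation*}
So, as $\lambda$ runs through $\{-e^s:s\in J\}$ from left to right, $\arg B$ increases by at least $1/d$ times the integral in (\ref{count}). On the other hand, $B$ takes the value $1$ only $\mathcal{N}(J)$ times, so the increase is at most $2\pi(\mathcal{N}(J)+1)$.
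\end{proof}

\subsection{The dual form of the energy condition}

\begin{proposition}\label{dual}
Let $W$ be continuous, concave and nondecreasing on $[0,\infty)$, with $W(0)=0$, and let
\begin{equation*}
W^*(\ell)=\sup_{\xi\geq0}\left(W(\xi)-\kappa\xi\ell\right),\qquad\ell>0 .
\end{equation*}
Then $W\in\mathcal{W}$ if and only if $\int_0^\infty W^*(\ell)\,d\ell\leq\alpha$.
\end{proposition}

\begin{proof}
Since $W'$ is nonincreasing, $W^*(\ell)=\int_0^\infty(W'(\xi)-\kappa\ell)_+\,d\xi$. Integration in $\ell$ gives $\int_0^\infty W^*=(2\kappa)^{-1}\int_0^\infty(W')^2$, and $A^2=2\alpha\kappa$.
\end{proof}

\section{Estimates for unbounded operators}\label{Sec4}

\subsection{The lower bound}

Given the measure $\mu$ in (\ref{discrepancy}), and denoting the Lebesgue measure of a set by $|\cdot|$, we define
\begin{equation*}
p_\mu(s)=\mu\left(\left[s-\tfrac12,s+\tfrac12\right]\right),\qquad M(\ell)=\left|\{s\in\mathbb{R}:p_\mu(s)>\ell\}\right|,
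\end{equation*}
and
\begin{equation}\label{Wmu}
W_\mu(\xi)=\inf_{\ell>0}\left(\alpha M(\ell)+\kappa\xi\ell\right),\qquad\xi\geq0 .
\end{equation}
By Tonelli's theorem,
\begin{equation}\label{mass}
\int_0^\infty M(\ell)\,d\ell=\int_{\mathbb{R}}p_\mu(s)\,ds=1 .
\end{equation}
The function $M$ does not change when $\mu$ is translated, and this is why the parameters $\tau_n$ play no role in the following bound.

\begin{theorem}\label{lower}
For every equidistributed scheme we have $W_\mu\in\mathcal{W}$ and
\begin{equation}\label{lowerbound}
E_n\geq c\left(1+W_\mu(n)\right)^{-\alpha}e^{-W_\mu(n)},\qquad n\geq1,
\end{equation}
where $c>0$ depends only on $\alpha$, $\beta$ and $\Delta$.
\end{theorem}

\begin{proof}
As an infimum of nondecreasing affine functions, $W_\mu$ is concave and nondecreasing. Since $M(1)=0$, we have $0\leq W_\mu(\xi)\leq\kappa\xi$, so $W_\mu$ is continuous and vanishes at $0$. By (\ref{Wmu}), $W_\mu^*\leq\alpha M$. Hence $W_\mu\in\mathcal{W}$ by (\ref{mass}) and Proposition \ref{dual}.

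Fix $n$ and write $E_n=\sin(\alpha\pi)e^{-\omega}$. We may assume $\omega>0$. For $s\geq\ln(1+\omega)$,
\begin{equation*}
\omega\,q_\infty(s)-\alpha\ln(1+e^s)\geq\omega-\alpha s-(\omega+\alpha)e^{-s}\geq\omega-\alpha s-1 .
\end{equation*}
For $\sigma\geq0$, apply Proposition \ref{poles} to the interval of length one centered at $\sigma+\ln(1+\omega)+\frac12$. Together with (\ref{discrepancy}) this gives
\begin{equation*}
\kappa n\,p_\mu\left(\sigma+\ln(1+\omega)+\tfrac12-\ln\tau_n\right)\geq\tilde\omega-\alpha\sigma,
\end{equation*}
where $\tilde\omega=\omega-\alpha\ln(1+\omega)-2-\kappa(\Delta+1)$. It follows that $M(\ell)\geq(\tilde\omega-\kappa n\ell)/\alpha$ for every $\ell>0$, that is, $\tilde\omega\leq W_\mu(n)$. Since $\alpha\ln(1+\omega)\leq1+\omega/2$, we first obtain $\omega\leq2W_\mu(n)+C$, and then
\begin{equation*}
\omega\leq W_\mu(n)+\alpha\ln\left(1+W_\mu(n)\right)+C,
\end{equation*}
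with $C$ depending also on $\Delta$. This is (\ref{lowerbound}).
\end{proof}

The form stated in the introduction follows from $W_\mu(n)\leq A\sqrt n$.

\subsection{Construction of the substitution}\label{construction}

Let $W\in\mathcal{W}$. Reversing (\ref{Wmu}), we define
\begin{equation}\label{p}
p(s)=\sup_{\xi>0}\frac{W(\xi)-\alpha s}{\kappa\xi},\qquad s>0 .
\end{equation}
This function is nonnegative and nonincreasing, and it is finite because $W(\xi)\leq A\sqrt\xi$. Moreover, $p(s)>\ell$ if and only if $\alpha s<W^*(\ell)$. Proposition \ref{dual} thus gives $\int_0^\infty p\leq1$. We set $L=30$ and
\begin{equation}\label{b}
b=\frac1L\left(1-\int_L^\infty p(s)\,ds\right)\geq\frac1L\int_0^Lp(s)\,ds\geq p(L).
\end{equation}
Then, with $\delta_0$ the unit mass at $0$,
\begin{equation*}
dm(u)=(L-1)\,b\,d\delta_0(u)+\left(p(u+L)+\frac{b}{(1+u)^2}\right)du
\end{equation*}
is a probability measure on $[0,\infty)$. For $x\in\mathbb{C}\setminus(-\infty,0]$ let
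\begin{equation}\label{psi}
\Theta(x)=2\int_{[0,\infty)}\arctan\left(e^{-u/4}\sqrt x\right)dm(u),\qquad\psi(x)=-\cos\Theta(x).
\end{equation}
On $(0,\infty)$ the function $\Theta$ increases from $0$ to $\pi$, with $\Theta'>0$. Hence
\begin{equation*}
\varphi_W=\psi^{-1}\colon(-1,1)\to(0,\infty)
\end{equation*}
is an analytic substitution. For orientation, the choice $m=\delta_0$ in (\ref{psi}) would give the map $(1+t)/(1-t)$. In general, (\ref{psi}) averages the angles that belong to the rescaled copies of this map.

We need some properties of $\psi$ in the complex plane. For $|x|<1$ the function $\Theta$ is an odd power series in $\sqrt x$ with a positive first coefficient. Therefore $\psi$ extends analytically to the simply connected domain $U=\mathbb{C}\setminus(-\infty,-1]$, and $1+\psi$ has a simple zero at $0$. Write $x=e^{(\sigma\pm iy)/2}\in U$ with $0\leq y\leq2\pi$. The identity $\Im(2\arctan z)=\artanh\left(2\Im z/(1+|z|^2)\right)$ gives
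\begin{equation}\label{eta}
|\Im\Theta(x)|=\eta(\sigma,y):=\int_{[0,\infty)}\artanh\left(\frac{\sin(y/4)}{\cosh((\sigma-u)/4)}\right)dm(u),
\end{equation}
where for $y=2\pi$ we take one-sided limits. The function $\eta$ increases with $y$ and is positive for $y>0$. Consequently, for $x\in U$, we have $\psi(x)\in[-1,1]$ only if $x\geq0$. In particular $x/(1+\psi(x))$ is analytic and has no zeros in $U$, so that
\begin{equation*}
G_\lambda(x)=\frac{2\sin(\alpha\pi)}{\pi}\left(\frac{x}{1+\psi(x)}\right)^\gamma\frac1{x^2+\lambda}
\end{equation*}
is meromorphic in $U$, the power being taken positive for $x>0$. By (\ref{h}),
\begin{equation}\label{hG}
h_\lambda(\psi(x))=\frac{G_\lambda(x)}{\psi'(x)},\qquad x>0 .
\end{equation}
Finally, by dominated convergence, $\psi(x)\to1$ as $x\to\infty$ in $|\arg x|\leq\pi/2$.

The point $\psi(x)$ lies on the ellipse with foci $\pm1$ and sum of semiaxes $e^{\eta}$. The rate of the Gaussian rule is therefore governed by the following estimates.

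\begin{proposition}\label{ellipses}
Let $n$ be such that $\omega:=W(n)-\alpha L\geq2$, and let $y=d(1-1/\omega)$. Then, for $\sigma\geq-1$,
\begin{equation}\label{etabounds}
2n\,\eta(\sigma,y)\geq\omega-\alpha\sigma-C,\qquad\eta(\sigma,y)\geq\frac{c\,\omega}{n(3+\sigma)^2}.
\end{equation}
\end{proposition}

\begin{proof}
By (\ref{eta}), $\eta(\sigma,y)=\pi y\,(k*m)(\sigma)$, where
\begin{equation*}
k(v)=\frac1{\pi y}\artanh\left(\frac{\sin(y/4)}{\cosh(v/4)}\right).
\end{equation*}
For $0\leq\theta<\pi/2$ we have $\int_{\mathbb{R}}\artanh(\sin\theta/\cosh v)\,dv=\pi\theta$, because the integral vanishes at $\theta=0$ and has the derivative $\int_{\mathbb{R}}\cos\theta\cosh v\,(\sinh^2v+\cos^2\theta)^{-1}dv=\pi$. Hence $\int_{\mathbb{R}}k=1$. Since $0<y<\pi$ and $z\leq\artanh z\leq2z$ on $[0,1/\sqrt2]$,
\begin{equation}\label{k}
a\,e^{-|v|/4}\leq k(v)\leq4a\,e^{-|v|/4},\qquad a=\frac{\sin(y/4)}{\pi y},
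\end{equation}
and $a$ lies between two positive absolute constants. For $\sigma\geq-1$ it follows that
\begin{equation}\label{tail}
\int_\sigma^\infty k(v)\,dv\leq16a\,e^{-\sigma/4}\leq16\sqrt e\,k(\sigma)\leq(L-1)k(\sigma),
\end{equation}
and that
\begin{equation*}
0\leq\alpha\int_0^\infty k(\sigma-u)\,u\,du\leq\alpha|\sigma|+\int_{\mathbb{R}}|v|k(v)\,dv\leq\alpha\sigma+C .
\end{equation*}
Taking $\xi=n$ in (\ref{p}) gives $\kappa n\,p(u+L)\geq\omega-\alpha u$ for $u\geq0$, and then $\kappa nb\geq\omega$ by (\ref{b}). Using (\ref{tail}) in the second step, we obtain
\begin{align*}
\kappa n\,(k*m)(\sigma)&\geq(L-1)\,\omega\,k(\sigma)+\omega\int_{-\infty}^\sigma k(v)\,dv-(\alpha\sigma+C)\\
&\geq\omega-(\alpha\sigma+C).
\end{align*}
Since $2n\eta=(1-1/\omega)\,\kappa n\,(k*m)$ and $\alpha\sigma+C\geq0$, the first inequality in (\ref{etabounds}) follows. For the second, keep only the part $b(1+u)^{-2}du$ of $m$ on $[\sigma+1,\sigma+2]$. By (\ref{k}) this gives $(k*m)(\sigma)\geq cb(3+\sigma)^{-2}$, and we have $b\geq\omega/(\kappa n)$ and $y\geq d/2$.
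\end{proof}

\subsection{The global error}

We represent the quadrature error by a contour integral, in the manner of \cite{Barrett}. The contour is drawn in the $x$-plane, so $\psi$ need not be univalent.

\begin{theorem}\label{upper}
For every $W\in\mathcal{W}$, the substitution $\varphi_W$ satisfies
\begin{equation}\label{upperbound}
\min\{1,E_n(\varphi_W)\}\leq C\,n^9e^{-W(n)},\qquad n\geq1,
\end{equation}
where $C$ depends only on $\alpha$ and $\beta$.
\end{theorem}

\begin{proof}
If $W(n)<\alpha L+2$ the claim is trivial. Otherwise let $\omega$ and $y$ be as in Proposition \ref{ellipses}, and fix $\lambda\in\Sigma_\beta$. Let $\Lambda$ be the positively oriented boundary of
\begin{equation*}
\Omega=\left\{|x|<e^{-1/2}\right\}\cup\left\{|\arg x|<y/2\right\},\qquad\overline\Omega\subset U .
\end{equation*}
It consists of the rays $x=e^{(\sigma\pm iy)/2}$, $\sigma\geq-1$, and of a circular arc on which $\sigma=-1$. On $\Lambda$ we write $\eta$ for the quantity (\ref{eta}). Because $\eta$ increases with the angle, the bounds (\ref{etabounds}) hold on the whole of $\Lambda$. Also $\eta\leq C$ on $\Lambda$, since the argument of $\artanh$ in (\ref{eta}) is at most $1/\sqrt2$ on the rays and at most $1/\cosh(1/4)$ on the arc.

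For $|x|\leq e^{-1/2}$ we have $|x^2+\lambda|\geq1-1/e$. For $|\arg x|\leq y/2$ the angle between $x^2$ and $-\lambda$ is at least $d-y=d/\omega$, so that $|x^2+\lambda|\geq|x|^2\sin(d/\omega)$. Thus $G_\lambda$ is analytic on $\overline\Omega$, and $|x^2+\lambda|\geq|x|^2/\omega$ on $\Lambda$. The product formula for a difference of cosines gives
\begin{equation}\label{dist}
\dist\left(\psi(x),[-1,1]\right)\geq2\sinh^2(\eta/2)\geq\eta^2/2 .
\end{equation}
Hence $\eta^2/2\leq|1+\psi|\leq C$ on $\Lambda$, and since $|\gamma|<1$ we get $|1+\psi|^{-\gamma}\leq C\eta^{-2}$. As $|x|^{\gamma-1}=e^{-\alpha\sigma}$, we conclude that
\begin{equation}\label{Gbound}
|x\,G_\lambda(x)|\leq C\,\omega\,\eta^{-2}e^{-\alpha\sigma},\qquad x\in\Lambda .
\end{equation}

For $t\in(-1,1)$, the only zero of $\psi(x)-t$ in $\overline\Omega$ is $\varphi_W(t)$, and it is simple. As $x\to\infty$ in $\overline\Omega$, we have $\psi(x)\to1$ and $G_\lambda(x)=\mathcal{O}(|x|^{-1-2\alpha})$. The residue theorem and (\ref{hG}) give
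\begin{equation*}
h_\lambda(t)=\frac1{2\pi i}\int_\Lambda\frac{G_\lambda(x)}{\psi(x)-t}\,dx .
\end{equation*}
By (\ref{etabounds}), (\ref{dist}) and (\ref{Gbound}), the integrand has an integrable majorant independent of $t$. Fubini's theorem then yields
\begin{equation}\label{errorintegral}
\lambda^{-\alpha}-\mathcal{R}_n^{\varphi_W}(\lambda)=\frac1{2\pi i}\int_\Lambda G_\lambda(x)\,\mathcal{K}_n(\psi(x))\,dx,
\end{equation}
where
\begin{equation*}
\mathcal{K}_n(z)=\int_{-1}^1\frac{(1+t)^\gamma}{z-t}\,dt-\sum_{j=1}^n\frac{w_j}{z-t_j}.
\end{equation*}

Let $T_{2n}$ be the Chebyshev polynomial of degree $2n$. As functions of $t$,
\begin{equation*}
\frac1{z-t}\qquad\text{and}\qquad\frac{T_{2n}(t)}{T_{2n}(z)(z-t)}
\end{equation*}
differ by a polynomial of degree $2n-1$, so they have the same quadrature error. The weights $w_j$ are positive, their sum does not depend on $n$, and $|T_{2n}(\psi)|=|\cos(2n\Theta)|\geq\sinh(2n\eta)$. By (\ref{dist}) and $\eta\leq C$,
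\begin{equation}\label{Kbound}
|\mathcal{K}_n(\psi(x))|\leq\frac{C}{\eta^2\sinh(2n\eta)}\leq\frac{Ce^{-2n\eta}}{\eta^2(1-e^{-4\eta})}\leq C\eta^{-3}e^{-2n\eta},\qquad x\in\Lambda .
\end{equation}

The first bound in (\ref{etabounds}) shows that $e^{-2n\eta-\alpha\sigma}\leq C\min\{e^{-\omega},e^{-\alpha\sigma}\}$, and the second shows that $\eta^{-5}\leq C(n/\omega)^5(3+\sigma)^{10}$. We insert (\ref{Gbound}) and (\ref{Kbound}) in (\ref{errorintegral}). Since $|dx|/|x|=d\sigma/2$ on the rays,
\begin{align*}
E_n(\varphi_W)&\leq Cn^5\omega^{-4}\left(e^{-\omega}+\int_{-1}^\infty(3+\sigma)^{10}\min\{e^{-\omega},e^{-\alpha\sigma}\}\,d\sigma\right)\\
&\leq Cn^5\omega^7e^{-\omega}.
\end{align*}
As $\omega=W(n)-\alpha L\leq A\sqrt n$, this proves (\ref{upperbound}).
\end{proof}

\begin{remark}
Applying Theorem \ref{upper} to $W_\mu$, we see that every equidistributed scheme is matched, up to a power of $n$ and as long as its error is small, by the plain method (\ref{method}) with a suitable substitution. Splitting the integral, tuning $\tau$ and optimizing the nonnegative weights can therefore save at most a power of $n$ over a good choice of $\varphi$.
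\end{remark}

\subsection{The attainable rates}

We first keep the substitution fixed and let $n\to\infty$.

\begin{corollary}\label{test}
\emph{(i)} Every equidistributed scheme satisfies
\begin{equation*}
\sum_{n=1}^\infty\left(\frac{\ln^+(1/E_n)}{n}\right)^2<\infty,\qquad\ln^+(1/E_n)=o(\sqrt n).
\end{equation*}
\emph{(ii)} Let $\omega_n\geq0$ be nondecreasing. There is a substitution $\varphi$ with $E_n(\varphi)\leq e^{-\omega_n}$ for all large $n$ if and only if $\sum_n(\omega_n/n)^2<\infty$.
\end{corollary}

\begin{proof}
(i) By Theorem \ref{lower}, $\ln^+(1/E_n)\leq2W(n)+\mathcal{O}(1)$ with $W=W_\mu$. Since $W(\xi)/\xi$ is nonincreasing, Hardy's inequality gives
\begin{equation*}
\sum_{n=1}^\infty\frac{W(n)^2}{n^2}\leq\int_0^\infty\frac{W(\xi)^2}{\xi^2}\,d\xi\leq4A^2 .
\end{equation*}
Moreover $W(n)\leq W(\xi)+\sqrt n\,\left(\int_\xi^\infty(W')^2\right)^{1/2}$ for $n\geq\xi$. Letting first $n$ and then $\xi$ tend to infinity shows that $W(n)=o(\sqrt n)$.

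(ii) Necessity follows from (i). For sufficiency, let $g(\zeta)=\omega_{\lfloor\zeta\rfloor}+10\ln\zeta$ for $\zeta\geq n_0$ and $g(\zeta)=0$ otherwise. Choose $n_0\geq1$ so large that $4\int_0^\infty(g(\zeta)/\zeta)^2d\zeta\leq A^2$, and put
\begin{equation*}
W(\xi)=\int_0^\infty\min\{\xi,\zeta\}\frac{g(\zeta)}{\zeta^2}\,d\zeta,\qquad\text{so that}\qquad W'(\xi)=\int_\xi^\infty\frac{g(\zeta)}{\zeta^2}\,d\zeta .
\end{equation*}
The dual form of Hardy's inequality shows that $W\in\mathcal{W}$. Since $g$ is nondecreasing, $W(n)\geq n\int_n^\infty g(\zeta)\zeta^{-2}d\zeta\geq g(n)$. By Theorem \ref{upper}, $\min\{1,E_n(\varphi_W)\}\leq Cn^{-1}e^{-\omega_n}$ for $n\geq n_0$, which gives the claim.
\end{proof}

Thus $\exp(-\sqrt n/(\ln n)^\nu)$ is attainable if and only if $\nu>1/2$. The rate $\exp(-c\sqrt{n/\ln n})$ estimated in \cite{ANT} for the double exponential formula lies just beyond the reach of every fixed substitution.

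In a computation only a finite range of values of $n$ matters. The substitution can then be adapted to that range, and the constant in (\ref{energy}) gives the exact price of widening it.

\begin{corollary}\label{range}
Let $Q\geq1$ be an integer.

\emph{(i)} With the supremum taken over all substitutions,
\begin{equation*}
\lim_{N\to\infty}\ \sup_\varphi\ \min_{N\leq n\leq QN}\frac{\ln(1/E_n(\varphi))}{\sqrt n}=\frac{A}{\sqrt{1+\frac14\ln Q}} .
\end{equation*}

\emph{(ii)} If substitutions $\varphi_N$ satisfy $\ln(1/E_N(\varphi_N))=(A+o(1))\sqrt N$ as $N\to\infty$, then $\ln(1/E_{QN}(\varphi_N))\leq(A+o(1))\sqrt N$.

\noindent Both statements remain true if arbitrary tuning is allowed.
\end{corollary}

\begin{proof}
(i) Let $V(\xi)$ be equal to $\xi/\sqrt N$ on $[0,N]$, to $\sqrt\xi$ on $[N,QN]$, and to $\sqrt{QN}$ afterwards. Then $V$ is concave and $\int_0^\infty(V')^2=S:=1+\frac14\ln Q$. Theorem \ref{upper} with $W=AV/\sqrt S$ shows that the lower limit is at least $A/\sqrt S$.

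Now let $W\in\mathcal{W}$, and let $\vartheta$ be the minimum of $W(\xi)/\sqrt\xi$ on $[N,QN]$. The measure $-dV'$ is positive and supported in $[N,QN]$. By the Cauchy-Schwarz inequality and integration by parts,
\begin{equation*}
A\sqrt S\geq\int_0^\infty W'V'\,d\xi=\int W\,(-dV')\geq\vartheta\int V\,(-dV')=\vartheta S .
\end{equation*}
Rounding a minimizer down gives an integer $n\in[N,QN]$ with $W(n)/\sqrt n\leq A\sqrt{(1+1/N)/S}$. By Theorem \ref{lower},
\begin{equation}\label{uniform}
\ln(1/E_n)\leq W_\mu(n)+\mathcal{O}(\ln N),\qquad N\leq n\leq QN,
\end{equation}
uniformly in the substitution and in the tuning. Taking $W=W_\mu$ bounds the upper limit.

(ii) Let $W=W_\mu$ be the function associated with $\varphi_N$. By (\ref{uniform}), $\int_0^N(W')^2\geq W(N)^2/N\geq A^2-o(1)$. Hence $\int_N^\infty(W')^2=o(1)$, and so $W(QN)\leq W(N)+o(\sqrt N)\leq(A+o(1))\sqrt N$. It remains to apply (\ref{uniform}) with $n=QN$.
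\end{proof}

\subsection{An example}

Consider the method of \cite{DN}, with $\alpha=1/2$ and $\lfloor n/2\rfloor$ Gauss-Legendre nodes $t_j=\cos\theta_j$ in each of its two integrals. Its poles are
\begin{equation*}
-\tau_n\left(\frac{1+t_j}{2}\right)^{\pm2}=-\tau_n\left(\cos\frac{\theta_j}{2}\right)^{\pm4}.
\end{equation*}
Hence $\mu(\{|s|\geq u\})=\frac2\pi\arcsin(e^{-u/4})\leq e^{-u/4}$ for $u\geq0$, and $M(\ell)\leq1+8\ln(1/\ell)$ for $0<\ell\leq1$. The choice $\ell=1/n$ in (\ref{Wmu}) gives $W_\mu(n)\leq4\ln n+\kappa+\frac12$. By Theorem \ref{lower},
\begin{equation*}
E_n\geq\frac{c}{n^4\sqrt{\ln n}},\qquad n\geq2 .
\end{equation*}
So the exponent $4$ found in \cite{DN} cannot be improved by any choice of $\tau_n$, or by any other nonnegative weights at the same nodes.

\section{The case of bounded operators}\label{Sec5}

For a bounded operator the relevant error is
\begin{equation*}
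E_{n,\rho}=\max\left\{|\lambda^{-\alpha}-\mathcal{R}_n(\lambda)|:\lambda\in\Sigma_\beta,\ |\lambda-1|\leq\rho\right\},
\end{equation*}
and the convergence can be geometric. Fix $\mu$, and let $r(\rho)$ be the supremum of
\begin{equation*}
\limsup_{n\to\infty}\frac1n\ln\frac1{E_{n,\rho}}
\end{equation*}
over all equidistributed schemes with this measure. The weights and the parameters $\tau_n$ may thus be adapted to $\rho$. The function $r$ is nonnegative and nonincreasing. The rates found in \cite{AN} and \cite{DN} are of order $\rho^{-1/4}$ and $\rho^{-1/8}$, respectively. The next result restricts the rate for any fixed substitution.

\begin{theorem}\label{bounded}
For every probability measure $\mu$ and every $\rho_0\geq e^2$,
\begin{equation}\label{sumrule}
\int_{\rho_0}^\infty r(\rho)\,\frac{d\rho}{\rho}\leq2\pi^2(1-\beta)\left(1+\frac{e}{\sqrt{\rho_0}}\right)^2 .
\end{equation}
In particular, $r(\rho)=o(1/\ln\rho)$ as $\rho\to\infty$.
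\end{theorem}

\begin{proof}
Write $\rho_0=e^{2a+2}$ with $a\geq0$, so that the right-hand side of (\ref{sumrule}) is $\kappa P$ with $P=(1+e^{-a})^2$. Let $\rho>\rho_0$. For $a\leq s\leq\ln\rho-a-1$ we have $(1+e^s)/\rho\leq e^{-a}$, and hence $q_\rho(s)\geq1/P$. The centers $\sigma$ of the unit intervals contained in this range fill an interval of length $\ln(\rho/\rho_0)$. For each of them, Proposition \ref{poles} and (\ref{discrepancy}) give
\begin{equation*}
\kappa n\,p_\mu(\sigma-\ln\tau_n)\geq\frac1P\ln\frac{\sin(\alpha\pi)}{E_{n,\rho}}-\alpha\ln\rho-\kappa(\Delta+1),
\end{equation*}
the inequality being trivial if $E_{n,\rho}\geq\sin(\alpha\pi)$. If $r(\rho)>\kappa P\ell$ with $\ell>0$, then for some scheme and some $n$ the right-hand side exceeds $\kappa n\ell$. In that case $\ln(\rho/\rho_0)\leq M(\ell)$. Therefore
\begin{equation*}
\left|\{u>0:r(\rho_0e^u)>\kappa P\ell\}\right|\leq M(\ell),
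\end{equation*}
and integration in $\ell$, with (\ref{mass}), gives (\ref{sumrule}). Finally, by monotonicity, $\frac12r(\rho)\ln\rho$ is at most the integral of $r(\varrho)/\varrho$ over $[\sqrt\rho,\rho]$, which tends to zero.
\end{proof}

\begin{remark}
Let $\alpha=1/2$ and $\beta=0$. The third method of Hale, Higham and Trefethen \cite{HHT08} applies the midpoint rule after an elliptic substitution adapted to an interval $[1,1+\rho_1]$. It is an equidistributed scheme, and its error on that interval is $\mathcal{O}(\exp(-2\pi^2n/(\ln(1+\rho_1)+3)))$. For its measure, the integral in (\ref{sumrule}) is at least $2\pi^2\ln(\rho_1/\rho_0)/(\ln(1+\rho_1)+3)$, which tends to $2\pi^2$ as $\rho_1\to\infty$. So in this case the constant $2\pi^2$ cannot be lowered. Theorem \ref{bounded} also shows that a rate of order $1/\ln\rho$ requires the shape of the substitution, and not only its scale, to depend on $\rho$.
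\end{remark}

\section{Conclusions}

Up to powers of $n$, the error bounds that the Gaussian method (\ref{method}) can attain on $\Sigma_\beta$ with a fixed substitution are described by the single inequality (\ref{energy}). For the square root, this leaves much room beyond the order $n^{-4}$: the Gauss-Legendre rule can come within a logarithmic factor, in the exponent, of root-exponential convergence. It cannot reach that rate.

We have not tried to optimize the factor $n^9$ or the constants in Theorem \ref{upper}, so the theorem should not be read as a practical error estimate for small $n$. The lower bounds assume negative real poles and nonnegative weights, and we do not know whether the sign condition can be removed. For bounded operators we have proved only the necessary condition (\ref{sumrule}).

\end{document}
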